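# A Short Proof of the Pricing Formula for American Perpetual Warrants in the Geometric Random Walk Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perpetual American call lets its holder buy a stock at a fixed price on any future date. Vanderbei, Pınar and Bozkaya priced this contract by linear programming duality when the stock moves up or down by a factor $\varphi>1$ in each period, pay-offs are discounted, and $\varphi$ is below the larger characteristic root of the discounted walk. We give a short, self-contained proof of their main theorem. One geometric sequence is feasible for the linear program, and a change of scale makes it touch the pay-off at any chosen state beyond the threshold. The candidate value function therefore never has to be tested against the constraints. It is optimal in the coordinatewise sense, the theorem's additional parameter inequality holds automatically, and the strike need not lie on the price lattice. The same argument prices the put, with no upper bound on $\varphi$.

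## 1 Introduction

Perpetual options are among the few American contracts whose prices are known explicitly. In this paper we revisit the perpetual call on a geometric random walk. The price is known, and our aim is to reach it with as little work as possible.

The continuous-time problem was solved by McKean in an appendix to Samuelson [12]. Darling, Liggett and Taylor [7] treated the call for general random walks in terms of the maximum of the walk, and Boyarchenko and Levendorskii [2] approach such problems by Wiener–Hopf factorization. Hsiau, Lin and Yao [10] obtained threshold rules for increasing log-concave rewards when the walk is skip-free upwards. Lin and Yao [11] and Christensen and Irle [5] extended this to general walks, the latter through ladder variables.

For the walk considered here, Vanderbei, Pınar and Bozkaya [15], building on [14], derived a closed formula from an infinite linear program. Their main result, Theorem 4.1, is proved by checking a candidate against the constraints region by region, constructing a dual solution, and verifying complementary slackness.

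Two more elementary routes are known for problems of this kind. One is direct verification, as in Shreve's example of a perpetual put [13, Section 5.4], where the one-step inequality is checked below, at and above the threshold. The other is that of Christensen, Irle and Novikov [6], summarized in [5, Sections 1–2]. It shows that the stopping set is a half-line and then locates the end point. It relies on a general theorem, with an integrability hypothesis, to conclude that first entry into that set is optimal.

Our proof needs neither the case-by-case verification nor that general theorem. It also uses no dual program, factorization or ladder process. The one-step inequality is checked only for a geometric sequence and for a constant. Feasibility of the candidate then follows from the identity

$$\lambda\Big(\frac{x}{\lambda}-S\Big)+(\lambda-1)S=x-S, \tag{1}$$

where $x$ is the stock price, $S$ is the strike and $\lambda>0$.

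The ingredients are classical. Maximizing the ratio of the pay-off to a positive harmonic function is the idea of Beibel and Lerche [1], and it settles the states up to the threshold. Identity (1) is a standard way to show that the exercise region of a call is closed under scaling up; see Broadie and Detemple [3] and Detemple [8]. Identifying stopping states by majorants that touch the pay-off is in the spirit of Christensen and Irle [4]. Our contribution is to apply (1) to the Beibel–Lerche majorant, so that all assertions of the theorem follow from one chain of three inequalities. Several of the works above cover more general walks or rewards than we do. Our comparison with [7, 10] rests on their stated results and on the accounts in [5, 11].

Section 2 proves the two standard facts that we need, and Section 3 fixes the model. Section 4 contains the main proof, which Section 5 illustrates. Section 6 treats the put.

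## 2 Background

Let $(J_t)_{t\ge0}$ be a Markov chain on $\mathbb Z$ with transition matrix $P$, in which each state has finitely many successors. Fix a discount factor $\alpha\in(0,1)$ and a pay-off $f:\mathbb Z\to[0,\infty)$. We write $w_j$ or $w(j)$ for the terms of a real sequence, and inequalities between sequences are coordinatewise.

**Definition 2.1.** The *value function* is

$$v_j=\sup_\tau \mathbb E_j\big[\alpha^\tau f(J_\tau);\ \tau<\infty\big],$$

where $\tau$ ranges over all stopping times and $\mathbb E_j$ refers to $J_0=j$.

**Definition 2.2.** A real sequence $w$ is an *excessive majorant* if $w\ge f$ and $w\ge\alpha Pw$.

The following lemma is classical; see [9].

**Lemma 2.1.**

*(i) If $w\ge\alpha Pw$, then $\mathbb E_j[\alpha^{\tau\wedge t}w(J_{\tau\wedge t})]\le w_j$ for every stopping time $\tau$ and every $t\ge0$. Equality holds if $w=\alpha Pw$.*

*(ii) If an excessive majorant exists, then the coordinatewise infimum $u$ of all of them is an excessive majorant, and $v\le u$.*

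*Proof.* (i) The expectation equals $w_j$ at $t=0$. By the Markov property, passing from $t$ to $t+1$ adds $\alpha^t\,\mathbb E_j[(\alpha Pw-w)(J_t);\ \tau>t]$.

(ii) Each excessive majorant satisfies $w\ge f$ and $w\ge\alpha Pw\ge\alpha Pu$. Taking the infimum over $w$ shows that $u$ is one too. Since $u\ge f\ge0$, part (i) gives $\mathbb E_j[\alpha^\tau f(J_\tau);\ \tau\le t]\le u_j$. Now let $t\to\infty$. □

## 3 The Geometric Random Walk Model for the Stock Price

From now on, let $X_0>0$, $S>0$, $\varphi>1$, $0<p<1$ and $q=1-p$. The chain $J_t$ steps up by one with probability $p$ and down by one with probability $q$, so that $(Pw)_j=pw_{j+1}+qw_{j-1}$. The stock price in state $j$ is $x_j=X_0\varphi^j$.

The polynomial $\alpha p\xi^2-\xi+\alpha q$ is positive at $0$ and negative at $1$. In the notation of [15], its roots are

$$\xi_-=\frac{1+\sqrt{1-4\alpha^2pq}}{2\alpha p}>1,\qquad \xi_+=\frac{1-\sqrt{1-4\alpha^2pq}}{2\alpha p}\in(0,1).$$

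Every multiple $h$ of the sequence $(\xi_-^j)$ or of the sequence $(\xi_+^j)$ satisfies $h=\alpha Ph$.

## 4 Pricing and Optimal Exercise of the Call

Let $f_j=(x_j-S)_+$ and assume, as in [15], that $\varphi<\xi_-$. In this section we write $\xi$ for $\xi_-$. The linear program of [15] is

$$\text{(P3)}\qquad \min\sum_{j\in\mathbb Z}w_j\quad\text{subject to}\quad w\ge f,\quad w\ge\alpha Pw .$$

Its feasible points are the excessive majorants. Since $\sum_j f_j=\infty$, the objective is infinite at all of them, and optimality needs an interpretation. We call a feasible point *optimal* if it lies coordinatewise below every feasible point. Such a point minimizes every partial sum and every nonnegatively weighted sum. Remark 4.1 recovers the complementary slackness criterion used in [15].

Define

$$x^*=\frac{\xi-1}{\xi-\varphi}\,S,\qquad j^*=\min\{j:x_j\ge x^*\},\qquad h_j=f_{j^*}\,\xi^{\,j-j^*}.$$

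Since $x^*>S$, we have $f_j=x_j-S>0$ for $j\ge j^*$, and so $h$ is positive. The candidate solution is

$$v^*_j=\begin{cases}h_j,& j<j^*,\\ f_j,& j\ge j^*.\end{cases} \tag{2}$$

**Lemma 4.1.** *We have $f_j>\xi f_{j-1}$ if and only if $x_j>S$ and $j\le j^*$. Consequently $h\ge f$.*

*Proof.* The inequality $f_j>\xi f_{j-1}$ says that $x_j-S$ exceeds both $0$ and $\xi(x_{j-1}-S)$. As $x_j=\varphi x_{j-1}$, the second condition is $x_{j-1}<x^*$, that is, $j\le j^*$. Thus $f_j\xi^{-j}$ is zero while $x_j\le S$, then increases up to $j^*$, and is nonincreasing afterwards. Its maximum is at $j^*$, which means $h\ge f$. □

Suppose that $S=x_{j_S}$ for an integer $j_S$, which is Assumption 1 of [15]. The lemma gives $j^*=j_S+1$ if $f_{j_S+2}\le\xi f_{j_S+1}$, and $j^*=\max\{k:f_k/f_{k-1}>\xi\}$ otherwise. So $j^*$ and $v^*$ are exactly the threshold (21) and the candidate (15) of that paper.

The sequence $h$ touches the pay-off at $j^*$. Rescaling moves the point of contact to any higher state.

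**Lemma 4.2.** *For each integer $n\ge0$, the sequence*

$$w^{(n)}_j=\varphi^n h_{j-n}+(\varphi^n-1)S$$

*is feasible for P3 and equals $f_j$ at $j=j^*+n$.*

*Proof.* The sequence is a positive multiple of $(\xi^j)$ plus a nonnegative constant. Hence it is positive and satisfies $w^{(n)}\ge\alpha Pw^{(n)}$. By Lemma 4.1 and (1),

$$w^{(n)}_j\ \ge\ \varphi^n(x_{j-n}-S)+(\varphi^n-1)S\ =\ x_j-S,$$

with equality when $j-n=j^*$. □

We can now prove the main result.

**Theorem 4.1.** *Let $0<p<1$, $0<\alpha<1$, $S>0$ and $1<\varphi<\xi_-$. Then:*

*(a) $v^*$ is optimal for P3, that is, it is the least feasible point.*

*(b) $v^*$ is the value function, and $\tau^*=\inf\{t\ge0:J_t\ge j^*\}$ is an optimal exercise time.*

*(c) The number $\beta=\alpha p\varphi+\alpha q\varphi^{-1}$ is less than $1$, and $(1-\beta)x_{j^*+1}\ge(1-\alpha)S$. When $S=X_0\varphi^{j_S}$, this reads*

$$\varphi^{j^*+1}\ \ge\ \left[\frac{1-\alpha}{1-\alpha p\varphi-\alpha q\varphi^{-1}}\right]\varphi^{j_S}. \tag{3}$$

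*Proof.* By Lemmas 4.2 and 2.1(ii), P3 has a least feasible point $u$, and $v\le u$. We show that

$$v^*\le v\le u\le v^*. \tag{4}$$

For the last inequality, observe that each $v^*_j$ is the $j$-th term of a feasible sequence. That sequence is $w^{(0)}=h$ if $j<j^*$, and $w^{(j-j^*)}$ if $j\ge j^*$.

For the first inequality, we show that $\tau^*$ earns $v^*_j$. If $j\ge j^*$, then $\tau^*=0$ and this is clear. If $j<j^*$, the walk cannot jump over $j^*$. The variables $\alpha^{\tau^*\wedge t}h(J_{\tau^*\wedge t})$ therefore lie in $[0,f_{j^*}]$. As $t\to\infty$, they tend to $\alpha^{\tau^*}f(J_{\tau^*})$ on $\{\tau^*<\infty\}$ and to $0$ elsewhere. Each has mean $h_j$ by Lemma 2.1(i), so bounded convergence gives

$$\mathbb E_j\big[\alpha^{\tau^*}f(J_{\tau^*});\ \tau^*<\infty\big]=h_j=v^*_j .$$

This proves (4), and with it (a) and (b).

Finally, $v^*$ is feasible by (a), and $v^*_j=x_j-S$ for $j\ge j^*$. The constraint $v^*\ge\alpha Pv^*$ at $j^*+1$ thus says that $x_{j^*+1}-S\ge\beta x_{j^*+1}-\alpha S$. This is the inequality in (c). It forces $\beta<1$, because $(1-\alpha)S>0$. □

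Theorem 4.1 of [15] asserts, under Assumption 1 and $\varphi<\xi_-$, that $v^*$ is optimal if and only if (3) holds, and that $v^*$ is the value function. We have shown that both sides of the equivalence always hold under these hypotheses, so that theorem follows in full.

We have taken (3) from Lemma 4.2 of [15], which the proof there invokes. In the text at hand, the statement of the theorem has the exponent $j^*$ in place of $j_S$ on the right. The example in Section 5 shows that this must be a misprint.

**Remark 4.1.** The dual solution of [15] plays no part in our proof, but it is quickly recovered. Let $z_j=(1-\xi_+^{\,j^*-j})/(1-\alpha)$ for $j\le j^*$ and $z_j=0$ for $j\ge j^*$, so that $z\ge0$. Define $y$ by the dual constraint

$$y_j=1-z_j+\alpha(pz_{j-1}+qz_{j+1}).$$

The equation $\alpha p\xi_+^2+\alpha q=\xi_+$ gives $y_j=0$ for $j<j^*$, and clearly $y_j\ge1$ for $j\ge j^*$. Thus $y\ge0$ is supported where $v^*=f$. The sequence $z$ is supported on $j<j^*$, where $v^*=\alpha Pv^*$. Hence $(y,z)$ is dual feasible and complementary to $v^*$, which is the criterion of optimality in [15].

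## 5 Numerical Illustrations

Take $X_0=S=1$, $\varphi=2$, $p=1/2$ and $\alpha=20/29$. Then $\xi_-=5/2$, $x^*=3$, $j_S=0$ and $j^*=2$. Table 1 shows the value function as the lower envelope of the sequences of Lemma 4.2.

**Table 1:** Exact values, with the smallest majorant in bold.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $f_j$ | 0 | 1 | 3 | 7 | 15 |
| $w^{(0)}_j$ | **0.48** | **1.2** | **3** | 7.5 | 18.75 |
| $w^{(1)}_j$ | 1.384 | 1.96 | 3.4 | **7** | 16 |
| $w^{(2)}_j$ | 3.3072 | 3.768 | 4.92 | 7.8 | **15** |
| $v_j$ | 0.48 | 1.2 | 3 | 7 | 15 |

Here $\beta=25/29$, and (3) reads $8\ge9/4$. With $j^*$ in place of $j_S$ it would read $8\ge9$, although $v^*$ is optimal.

The examples of [15] have $X_0=10$, $S=12$, $\varphi=1.01$, $\alpha=0.999$ and $p=0.50,\ 0.52,\ 0.54$. They give $x^*\approx15.4,\ 23.7,\ 81.3$ and $j^*=44,\ 87,\ 211$, which are the thresholds reported there.

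## 6 The Case of the Put

Now let $f_j=(S-x_j)_+$. We use the other root and move the point of contact downwards. Define

$$x_*=\frac{1-\xi_+}{\varphi-\xi_+}\,S,\qquad j^*=\min\{j:x_j>x_*\},\qquad h_j=f_{j^*}\,\xi_+^{\,j-j^*}.$$

Since $x_{j^*}\le\varphi x_*<S$, the sequence $h$ is positive.

**Theorem 6.1.** *Let $0<p<1$, $0<\alpha<1$, $S>0$ and $\varphi>1$. Put $v^*_j=f_j$ for $j\le j^*$ and $v^*_j=h_j$ for $j>j^*$. Then $v^*$ is both the least excessive majorant and the value function of the put, and $\tau^*=\inf\{t\ge0:J_t\le j^*\}$ is optimal.*

*Proof.* The inequality $f_{j+1}<\xi_+f_j$ says that $\xi_+(S-x_j)$ exceeds both $0$ and $S-\varphi x_j$, that is, $x_*<x_j<S$. Hence $f_j\xi_+^{-j}$ is nondecreasing up to $j^*$, and then decreases until it vanishes. It follows that $h\ge f$.

For $n\ge0$, set

$$w^{(n)}_j=\varphi^{-n}h_{j+n}+(1-\varphi^{-n})S\ \ge\ \varphi^{-n}(S-x_{j+n})+(1-\varphi^{-n})S\ =\ S-x_j .$$

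Equality holds at $j=j^*-n$. Each $w^{(n)}$ is a positive multiple of $(\xi_+^j)$ plus a nonnegative constant, and is therefore an excessive majorant. Lemma 2.1(ii) now gives $v\le u\le v^*$.

If $j\le j^*$, then $\tau^*=0$ earns $f_j$. If $j>j^*$, the stopped walk stays in $[j^*,\infty)$, where $h\le f_{j^*}$, and it can stop only at $j^*$. Lemma 2.1(i) and bounded convergence show, as before, that $\tau^*$ earns $h_j$. Hence $v^*\le v$. □

This is the formula (26)–(27) of [15].

## 7 Conclusions

For $1<\varphi<\xi_-$, the value of the perpetual call is the lower envelope of the rescalings of one geometric majorant, and it is earned by waiting for the threshold. These two observations prove the main theorem of [15]. They also show that its parameter inequality is automatic and that its assumption on the strike can be dropped. The same observations give the value of the put for every $\varphi>1$.
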